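# THE ASYMPTOTIC APPROXIMATION THRESHOLD FOR SPARSE AUGMENTATION OF SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite (1,1) block $A$ of a saddle point matrix can be augmented by a few weighted columns of the constraint matrix. Suppose that some $k$ columns give condition number at most $\kappa$. For fixed $d>1$, a polynomial time algorithm using $\lceil dk\rceil$ columns reaches condition number $(c(d)+o(1))\kappa^2$ as $\kappa\to\infty$, where $c(d)=d/(4(d-1)^2)$ for $d\le 4/3$ and $c(d)=1/(d-1)$ for $d\ge 4/3$. Unless P = NP, the constant $c(d)$ is optimal, even for diagonal $A$. Under the same assumption, the number of columns needed to reach $\rho\kappa$ in polynomial time is determined within a factor of 3 for all fixed $\kappa,\rho>1$, and asymptotically as $\kappa\to\infty$.

**Key words.** saddle point systems, augmentation, condition number, column selection, hardness of approximation

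**AMS subject classifications.** 65F08, 15A12, 68Q17, 68W25

## 1. Introduction.

Let

$$\mathcal H=\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\tag{1.1}$$

be nonsingular, where $A$ is $n\times n$ symmetric positive semidefinite and $B$ has $m<n$ columns $b_1,\dots,b_m$. When $A$ is singular, block preconditioners for (1.1) can be built on

$$M(W)=A+BWB^T=A+\sum_j w_jb_jb_j^T,\qquad W=\operatorname{diag}(w_j),\quad w_j\ge0.\tag{1.2}$$

Golub, Greif, and Varah [8] proved that the preconditioner $\operatorname{diag}(M,B^TM^{-1}B)$ confines the spectrum to two fixed intervals whenever $M=M(W)$ is positive definite. This leaves $W$ free to make $M(W)$ sparse and well conditioned. They proposed minimizing its spectral condition number $\operatorname{cond}M(W)$, and analyzed the case of one column. Bradley and Greif [4] showed that using exactly $\operatorname{nullity}(A)$ columns leaves at most four distinct eigenvalues, and chose columns heuristically.

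We ask how well the columns and weights can be chosen in polynomial time. Let $\kappa_k(A,B)$ be the infimum of $\operatorname{cond}M(W)$ over all $W$ in (1.2) with at most $k$ nonzero entries. Call a triple of constants $(\kappa,d,K)$ *attainable* if a polynomial time algorithm, given rational $A,B$ as in (1.1) and $1\le k\le m$ with $\kappa_k(A,B)\le\kappa$, returns $W$ with at most $\lceil dk\rceil$ nonzero entries and $\operatorname{cond}M(W)\le K$. Let $K^*(\kappa,d)$ be the infimum of the attainable $K$. Our main result is that, for fixed $d>1$ and $\kappa\to\infty$,

$$c(d)\,\kappa(\kappa-2)\ \le\ K^*(\kappa,d)\ \le\ c(d)\,\kappa^2+O(\kappa^{3/2}),\qquad c(d)=\max\Big\{\frac1{d-1},\ \frac d{4(d-1)^2}\Big\},\tag{1.3}$$

where the lower bound assumes P ≠ NP. In the worst case, then, an efficient method using proportionally more columns squares the condition number, and the optimal constant changes form at $d=4/3$. For inputs with $k=\operatorname{nullity}(A)$, (1.3) holds with $c(d)$ replaced by $c_0(d)=d/(4(d-1)^2)$.

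The squaring can be avoided with about $\kappa k$ columns. For $\kappa,\rho>1$, the triple $(\kappa,d,\rho\kappa)$ is attainable when $d$ exceeds

$$d_+=\Big(\frac{\rho+1+\sqrt{(\kappa+3)\rho}}{\rho-1}\Big)^2.\tag{1.4}$$

Unless P = NP, it is not attainable when $d<d_+/3$ or $d<(\kappa-1)\rho/(\rho-1)^2$. The last expression is asymptotic to $d_+$ as $\kappa\to\infty$ with $\rho$ fixed.

The closest earlier result is due to Kolla, Makarychev, Saberi, and Teng [11, Theorem 3.3], who build on Batson, Spielman, and Srivastava [2]. Applied to a semidefinite relaxation, it gives $K=O(\kappa^2)$ with more than $8k$ columns. Yalamanchili and Bhaskara [19] removed the corresponding quadratic loss for algebraic connectivity when any missing edge may be added. By (1.3), it cannot be removed for general $A$ and $B$ unless P = NP. The order of magnitude of (1.4) for $\rho$ near 1 can also be extracted from [5]. Ipsen and Saibaba [10] prove NP-hardness for several column selection criteria at an exact budget. Lin, Mirrokni, and Woodruff [12] show, under a small-set expansion hypothesis, that sparse least squares requires an almost linear dependence of sparsity on the condition number.

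Section 2 converts a dense choice of $W$ into a sparse one. The number of columns required is a nonconvex function of $W$, and in section 3 we construct a convex majorant that is tight enough to give $c(d)$. Section 4 turns examples that are bad for this conversion into NP-hardness results. Section 5 supplies the examples, and section 6 contains concluding remarks.

## 2. Selecting columns from a dense augmentation.

Let $\Sigma\ne0$ be positive semidefinite. Call $(\lambda,t,\tau)$ *feasible* for $(A,\Sigma,K)$ if $\lambda>0$, $0<t<\tau$, and the two matrices inverted in

$$\alpha=\operatorname{tr}\Sigma(A+t\Sigma-\lambda I)^{-1},\qquad \beta=\operatorname{tr}\Sigma(K\lambda I-A-\tau\Sigma)^{-1}\tag{2.1}$$

are positive definite. Define

$$s^*(A,\Sigma,K)=\inf\frac{\alpha+\beta}{1/t-1/\tau},\tag{2.2}$$

where the infimum is over feasible triples and is $\infty$ if there are none.

The next proof uses the barrier method of [2], with both barriers moving in the direction $\Sigma$. Shifts of this kind occur in [5], and the lower barrier is essentially that of [19, Lemma 4.1].

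THEOREM 2.1. *Let $\Sigma=\sum_jx_jb_jb_j^T\neq0$ with $x_j\ge0$, let $(\lambda,t,\tau)$ be feasible, and let $s$ be an integer with $\alpha+\beta\le s(1/t-1/\tau)$. Then some $W$ with at most $s$ nonzero entries satisfies $\lambda I\prec M(W)\prec K\lambda I$.*

*Proof.* Discard the columns with $x_j=0$. Put $\delta=t/s$ and $\delta'=\tau/s$, so that $1/\delta-\alpha\ge1/\delta'+\beta$. Starting from $Y_0=0$, we obtain $Y_{i+1}$ from $Y_i$ by adding one term $wb_jb_j^T$. We keep

$$P=A+(t-i\delta)\Sigma+Y_i-\lambda I,\qquad Q=K\lambda I-A-(\tau-i\delta')\Sigma-Y_i$$

positive definite, with $\operatorname{tr}\Sigma P^{-1}\le\alpha$ and $\operatorname{tr}\Sigma Q^{-1}\le\beta$. The case $i=s$ gives the assertion.

Let $\gamma_l\ge0$ be the eigenvalues of $P^{-1}\Sigma$. Since $\delta\sum\gamma_l<1$, the matrix $\tilde P=P-\delta\Sigma$ is positive definite, and $\tilde P^{-1}\Sigma$ has eigenvalues $\tilde\gamma_l=\gamma_l/(1-\delta\gamma_l)$. Put $\Delta=\sum(\tilde\gamma_l-\gamma_l)=\delta\sum\gamma_l\tilde\gamma_l$. By the Sherman–Morrison formula, passing from $P$ to $\tilde P+wb_jb_j^T$ does not increase $\operatorname{tr}\Sigma P^{-1}$ if

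$$0<1/w\le\ell_j:=\Delta^{-1}b_j^T\tilde P^{-1}\Sigma\tilde P^{-1}b_j-b_j^T\tilde P^{-1}b_j.$$

Using $\tilde\gamma_l=\gamma_l+\delta\gamma_l\tilde\gamma_l$, we find

$$\sum_jx_j\ell_j=\frac1\delta+\frac{\sum\gamma_l\tilde\gamma_l^2}{\sum\gamma_l\tilde\gamma_l}-\Delta-\sum\gamma_l\ \ge\ \frac1\delta-\alpha,$$

because the quotient is at least $\sum\gamma_l\tilde\gamma_l/\sum\gamma_l\ge\Delta$ by Cauchy–Schwarz.

Next put $\tilde Q=Q+\delta'\Sigma$. Let $\eta_l$ be the eigenvalues of $Q^{-1}\Sigma$, $\tilde\eta_l=\eta_l/(1+\delta'\eta_l)$, and $\Delta'=\sum(\eta_l-\tilde\eta_l)\ge\delta'\sum\tilde\eta_l^2$. Passing to $\tilde Q-wb_jb_j^T$ preserves definiteness and the trace bound if

$$1/w\ge u_j:=(\Delta')^{-1}b_j^T\tilde Q^{-1}\Sigma\tilde Q^{-1}b_j+b_j^T\tilde Q^{-1}b_j.$$

Both terms of $u_j$ are positive, and $\sum x_ju_j=\sum\tilde\eta_l^2/\Delta'+\sum\tilde\eta_l\le1/\delta'+\beta$. Hence $u_j\le\ell_j$ for some $j$, and any $1/w\in[u_j,\ell_j]$ completes the step. ∎

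For rational data this takes polynomial time, provided $t,\tau$ are fixed and the hypothesis holds with $(1-\varepsilon)s$ in place of $s$ for a fixed $\varepsilon>0$. Indeed, some $j$ then has $\ell_j\ge(1+\varepsilon(1-t/\tau))u_j$, so $w$ needs only a bounded number of significant binary digits. Its exponent is controlled by $\|b_j\|^2/(K\lambda)\le u_j\le s/(tx_j)$.

COROLLARY 2.2. *Let $\Sigma$ be as in Theorem 2.1, with $A\prec\kappa I$, $A+\Sigma\preceq\kappa I$, and $\operatorname{tr}\Sigma(\kappa I-A)^{-1}\le k$. If $\lambda,t>0$, $A+t\Sigma\succ\lambda I$, and*

$$\alpha/k+(\sqrt d+1)^2<d/t,\tag{2.3}$$

*then $\lceil dk\rceil$ columns suffice for $\operatorname{cond}M(W)<\kappa/\lambda$.*

*Proof.* Take $K=\kappa/\lambda$ and $\tau=\sqrt d/(\sqrt d+1)$. The eigenvalues $p_l$ of $(\kappa I-A)^{-1}\Sigma$ lie in $[0,1]$, so $\beta=\sum p_l/(1-\tau p_l)\le k/(1-\tau)$. Since $d/\tau+1/(1-\tau)=(\sqrt d+1)^2$, (2.3) gives $\alpha+\beta<dk(1/t-1/\tau)$. ∎

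## 3. Choosing the dense augmentation.

Call $X$ *admissible* if

$$X\succeq0,\qquad\operatorname{rank}X\le k,\qquad I\preceq A+X\preceq\kappa I.$$

We first normalize the input. Since $m<n$, every $W$ satisfies $\lambda_{\min}(M(W))\le\|A\|\le\lambda_{\max}(M(W))$. Enlarge $\kappa$ by an arbitrarily small amount, try a bounded number of rescalings of $A$ in geometric progression, and keep the best output. For one of the rescalings, some $W$ with at most $k$ nonzero entries puts the spectrum of $M(W)$ in $[1+\varepsilon,\kappa-\varepsilon]$, with $\varepsilon>0$ fixed. We analyze that run.

The corresponding $X=BWB^T$ is admissible, so by interlacing $A$ has at most $k$ eigenvalues below 1. Moreover, $X$ strictly satisfies the spectral and trace constraints of the convex set

$$\mathcal C=\Big\{\Sigma=\sum_j x_jb_jb_j^T:\ x\ge0,\quad I\preceq A+\Sigma\preceq\kappa I,\quad \operatorname{tr}\Sigma(\kappa I-A)^{-1}\le k\Big\}.$$

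The weight vectors of $\mathcal C$ form a bounded set containing a cube whose side has polynomial bit length. The ellipsoid method [9] therefore finds a rational point $\Sigma\in\mathcal C$ in polynomial time. For the convex function $\Phi$ below, it can also ensure that $\Phi(\Sigma)\le\Phi(X)$ up to any fixed tolerance. If $\Sigma=0$ we return $W=0$, and otherwise we apply Corollary 2.2. We will verify (2.3) with a margin independent of the input. This margin absorbs the tolerances and allows all parameters to be rational.

LEMMA 3.1. *Let $\Sigma\succeq0$, $A+\Sigma\succ0$, and $\theta>0$, and let $y$ be a real function with $y(0)=0$. Then*

$$\operatorname{tr}\theta\Sigma(A+\theta\Sigma)^{-1}\le\operatorname{tr}(I-y(A))^2+\theta\operatorname{tr}\big(y(A)^2A^\dagger\Sigma\big).$$

*Proof.* For $Z\succeq0$, the minimum of $\|I-Y\|_F^2+\operatorname{tr}Y^TZY$ is attained at $Y=(I+Z)^{-1}$ and equals $\operatorname{tr}Z(I+Z)^{-1}$. Take $Z=\theta(A+\varepsilon I)^{-1/2}\Sigma(A+\varepsilon I)^{-1/2}$ and $Y=y(A)$, and let $\varepsilon\downarrow0$. ∎

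THEOREM 3.2. *If $\kappa,\rho>1$ and $d>d_+$, then $(\kappa,d,\rho\kappa)$ is attainable.*

*Proof.* Take any $\Sigma\in\mathcal C$, $\lambda=1/\rho$, and $t=\lambda\sqrt d/(\sqrt d-1)$. Then

$$A+t\Sigma-\lambda I\succeq(1-\lambda)A+(t-\lambda)\Sigma\succ0.$$

Apply Lemma 3.1 with $\theta=(t-\lambda)/(1-\lambda)$ and with $y$ the indicator of $[1,\infty)$. Since $y(A)^2A^\dagger\preceq(\kappa-1)(\kappa I-A)^{-1}$,

$$\frac\alpha k\le\frac1{t-\lambda}+\frac{\kappa-1}{1-\lambda}.$$

Now $d/t-1/(t-\lambda)=\rho(\sqrt d-1)^2$, so (2.3) follows from

$$\rho(\sqrt d-1)^2>(\sqrt d+1)^2+\frac{(\kappa-1)\rho}{\rho-1}.\tag{3.1}$$

For $d>1$, this is equivalent to $d>d_+$. ∎

**3.1. A convex majorant.** To reach $c(d)$ we choose $\Sigma\in\mathcal C$ more carefully. Fix $0<\lambda<t<\mu\le1/5$. Let $z(a)=\min(a,1/a)$, with $z(0)=0$, and write $(\cdot)_+$ for the positive part. The function

$$\Phi(\Sigma)=\operatorname{tr}(I-A)_++t\operatorname{tr}z(A)\Sigma+\frac\lambda{t-\lambda}\cdot\frac{\operatorname{tr}(\mu I-A-t\Sigma)_+}{\mu-t}\tag{3.2}$$

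is convex in $\Sigma$.

LEMMA 3.3. *If $\Sigma\succeq0$ and $A+\Sigma\succeq I$, then $A+t\Sigma\succeq tI$ and $t\alpha\le\frac\mu{\mu-\lambda}\Phi(\Sigma)$.*

*Proof.* The first assertion holds because $t<1$. Let $(\nu_i,q_i)$ be orthonormal eigenpairs of $A+t\Sigma$, and put $\theta_i=tq_i^T\Sigma q_i/\nu_i\in[0,1]$. Then $t\alpha=\sum\theta_i\nu_i/(\nu_i-\lambda)$. For $\nu\ge t$,

$$\frac\nu{\nu-\lambda}\le\frac\mu{\mu-\lambda}+\frac\lambda{t-\lambda}\cdot\frac{(\mu-\nu)_+}{\mu-t},$$

by convexity on $[t,\mu]$ and monotonicity on $[\mu,\infty)$. Finally, Lemma 3.1 with $y(a)=\min(a,1)$ bounds $\sum\theta_i$ by the first two terms of (3.2). ∎

**3.2. The majorant at an augmentation of low rank.** Let $G$ be symmetric and nonsingular, let $V$ have $k$ columns, and let $\theta>0$. Write $n_\pm$ for the numbers of positive and negative eigenvalues. Comparing the two Schur complements of $\left(\begin{smallmatrix}G&V\\V^T&-I/\theta\end{smallmatrix}\right)$ gives

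$$n_-(G+\theta VV^T)+k=n_-(G)+n_+(\theta^{-1}I+V^TG^{-1}V).\tag{3.3}$$

It also shows that $G+\theta VV^T$ and $\theta^{-1}I+V^TG^{-1}V$ have the same nullity. We use this to split an admissible matrix into rank-1 terms that can be estimated separately.

LEMMA 3.4. *If $X$ is admissible, then*

$$\frac{\Phi(X)}k\le\max\Big\{t\kappa,\ 1+\frac{t\kappa}4,\ \frac t{t-\lambda}\Big\}+(2+t\kappa)\mu.$$

*If $k=\operatorname{nullity}(A)$, the first entry of the maximum can be omitted.*

*Proof.* Write $X=VV^T$, where $V$ has $k$ columns and $\|V\|^2\le\kappa$. By continuity we may add a small positive multiple of $I$ to $A$, so that $A+X\succ I$ and neither 1 nor $\mu$ is an eigenvalue of $A$. Let $a_1\le\dots\le a_n$ be these eigenvalues, with orthonormal eigenvectors $q_i$. Let $r$ of them lie below 1 and $r'$ below $\mu$, and let $A+tX$ have $j$ eigenvalues below $\mu$. Then $j\le r'\le r\le k$.

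Apply (3.3) with $(G,\theta)=(A-I,1)$ and with $(G,\theta)=(A-\mu I,t)$. We obtain subspaces $\mathcal S,\mathcal T\subseteq\mathbb R^k$, of dimensions $r$ and $k+j-r'$, such that $v=Vc$ satisfies

$$v^T(A-I)^{-1}v\le0\quad(c\in\mathcal S),\qquad v^T(\mu I-A)^{-1}v\le\|c\|^2/t\quad(c\in\mathcal T).\tag{3.4}$$

For $i\le r$, let $\mathcal S_i=\{c\in\mathcal S:\ q_l^TVc=0\text{ for }i<l\le r\}$. Then $\dim\mathcal S_i\ge i$ and $\dim(\mathcal S_{r'}\cap\mathcal T)\ge j$. We can therefore choose successively an orthonormal basis $c_1,\dots,c_k$ with

$$c_i\in\mathcal S_{r'}\cap\mathcal T\quad(i\le j),\qquad c_i\in\mathcal S_{\max(i,r')}\quad(j<i\le r).$$

Put $v_i=Vc_i$, so that $X=\sum v_iv_i^T$ and $\|v_i\|^2\le\kappa$. Since $A+tX\succeq tI$,

$$\Phi(X)\le\sum_{i=1}^k\varphi_i,\qquad\varphi_i=(1-a_i)_++tv_i^Tz(A)v_i+\frac\lambda{t-\lambda}\mathbf 1_{i\le j}.$$

*Case $i\le j$.* The vector $v_i$ involves only eigenvalues in $[0,\mu)\cup(1,\infty)$. On this set

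$$z(a)\le\frac{1+2\mu}{a-1}+\frac{2\mu}{\mu-a}.$$

Indeed, the right side is at least $1/(a-1)$ for $a>1$, and at least $2-(1+2\mu)/(1-\mu)\ge1/4$ for $a<\mu$. By (3.4), $tv_i^Tz(A)v_i\le2\mu$. Thus $\varphi_i\le t/(t-\lambda)+2\mu$.

*Case $j<i\le r$.* Put $b=1-\max(a_i,\mu)$. The vector $v_i$ involves only eigenvalues in $[0,1-b]\cup(1,\infty)$. On this set

$$z(a)\le1-\frac{3b}4+\frac{b^2}{4(a-1)}.$$

For $a\le1-b$ the right side is at least $1-b$. For $a>1$, Cauchy–Schwarz gives $1/a\le(1-b/2)^2+(b/2)^2/(a-1)$, and $(1-b/2)^2\le1-3b/4$. By (3.4), $v_i^Tz(A)v_i\le(1-3b/4)\kappa$. Thus

$$\varphi_i\le\mu+b\,(1+t\kappa/4)+(1-b)\,t\kappa.$$

*Case $i>r$.* Here $\varphi_i\le t\kappa$, because $z\le1$.

If the original $A$ has nullity $k$, then $r'=r=k$. The last case is then absent, and $b=1-\mu$ in the second. ∎

THEOREM 3.5. *For fixed $d>1$ and $\kappa\to\infty$, $K^*(\kappa,d)\le c(d)\kappa^2+O(\kappa^{3/2})$. For inputs with $k=\operatorname{nullity}(A)$, the same holds with $c_0(d)$.*

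*Proof.* Put $d'=d-C\kappa^{-1/2}$, with $C$ to be chosen, and set

$$t=\frac{\min\{d',\,4(d'-1)\}}\kappa,\qquad\lambda=t\Big(1-\frac1{d'}\Big),\qquad\mu=\kappa^{-1/2}.$$

In the restricted case take $t=4(d'-1)/\kappa$ instead. For large $\kappa$ we have $0<\lambda<t<\mu\le1/5$, and the maximum in Lemma 3.4 equals $d'$. Minimize $\Phi$ over $\mathcal C$. Lemmas 3.3 and 3.4, together with $t\kappa\le4d$, give

$$t\alpha/k+t(\sqrt d+1)^2\le d'+C_1\kappa^{-1/2},$$

where $C_1$ depends only on $d$. Taking $C>C_1$ yields (2.3). The condition number obtained is below $\kappa/\lambda$, which is $c(d')\kappa^2$, or $c_0(d')\kappa^2$ in the restricted case. Both $c$ and $c_0$ are Lipschitz near $d$. ∎

## 4. Hardness of approximation.

In this section $A,n,k$ describe a fixed example, and hats mark the instances built from it. A *template* consists of a singular rational diagonal matrix $A\succeq0$, numbers $k$ and $\kappa$, and admissible matrices $X_1,\dots,X_J$. Their average is denoted by $\Sigma$. We will hide an augmentation of low rank so well that an efficient algorithm can do no better than apply Theorem 2.1 to this average.

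Fix a template, numbers $1<K<K'$ and $0<\sigma<s^*(A,\Sigma,K')$, and a weight bound $\bar w$. Put $\Lambda=[1/K,\kappa]$, $A_D=A\otimes I_D$, $\Sigma_D=\Sigma\otimes I_D$, and

$$f_\lambda(M)=\sum_i\operatorname{dist}\big(\lambda_i(M),[\lambda,K\lambda]\big).$$

By Lidskii's theorem [3], $|f_\lambda(M)-f_\lambda(M')|\le\|M-M'\|_1$, where $\|\cdot\|_1$ is the trace norm.

**4.1. Random columns.** We first show that no weighting of Gaussian columns improves on (2.2). The resolvent equation in the proof is classical [13, 17], and the analysis of its real solutions follows [18].

LEMMA 4.1. *There is $\delta>0$ such that the following holds for all large $D$. If $\lambda\in\Lambda$, $s\le\sigma D$, $w_1,\dots,w_s\in[0,\bar w]$, and the vectors $g_i\sim N(0,\Sigma_D/(kD))$ are independent, then*

$$\mathbb Ef_\lambda\Big(A_D+\sum_iw_ig_ig_i^T\Big)\ge\delta D.$$

*Proof.* Call the random matrix $M$. Absorb $1/k$ into the weights, and pad with zero weights so that $s=\lfloor\sigma D\rfloor$. Suppose that $\mathbb Ef_{\lambda_D}(M)/D\to0$ along a sequence $D\to\infty$. Let $\mathcal P$ replace each $D\times D$ block of a matrix by its trace divided by $D$.

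Pass to a subsequence on which $\lambda_D\to\lambda$ and $D^{-1}\sum\delta_{w_i}$ converges to a measure $\nu$ of mass $\sigma$. We may also assume that the image under $\mathbb E\mathcal P$ of the spectral measure of $M$ converges. Its limit $\Pi$ is a positive matrix measure of mass $I$, supported in $[\lambda,K\lambda]$. For $\operatorname{Im}\zeta>0$ put

$$G(\zeta)=\int\frac{d\Pi(x)}{x-\zeta},\qquad e(\zeta)=\operatorname{tr}\Sigma G(\zeta),\qquad h(\zeta)=\int\frac{w\,d\nu(w)}{1+we(\zeta)}.$$

Let $R=(M-\zeta I)^{-1}$, and let $R_i$ be the resolvent with the $i$th term of $M$ removed. Then

$$I=(A_D-\zeta I)R+\sum_i\frac{w_ig_ig_i^TR_i}{1+w_ig_i^TR_ig_i}.$$

Since $M-w_ig_ig_i^T\succeq0$, the denominators have modulus at least $\operatorname{Im}\zeta/|\zeta|$. The same bound holds for $1+w_ie(\zeta)$.

Given $R_i$, the form $g_i^TR_ig_i$ has mean $D^{-1}\operatorname{tr}\Sigma_DR_i$ and variance $O(1/D)$. Also $\|R-R_i\|_1\le2/\operatorname{Im}\zeta$, so $D^{-1}\operatorname{tr}\Sigma_DR$ has variance $O(1/D)$ by the Efron–Stein inequality. Thus $g_i^TR_ig_i\to e(\zeta)$ in $L^2$, uniformly in $i$. Replacing a denominator by $1+w_ie(\zeta)$ therefore changes its term by $o(1)$ in expected trace norm. Applying $\mathbb E\mathcal P$ and using $\mathbb Eg_ig_i^TR_i=D^{-1}\Sigma_D\mathbb ER_i$, we get

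$$(A+h(\zeta)\Sigma-\zeta I)\,G(\zeta)=I.\tag{4.1}$$

Choose $0<\lambda'<\lambda$ with $L=K'\lambda'>K\lambda$. Letting $\zeta\to\lambda'$ gives

$$A+t\Sigma-\lambda'I=G(\lambda')^{-1}\succ0,\qquad t=\int\frac{w\,d\nu}{1+w\alpha},\qquad\alpha=e(\lambda')>0.$$

Here $t>0$ because $A$ is singular.

On $(K\lambda,\infty)$ we have $G\prec0$. The analytic function $\omega=-1/e$ has positive derivative there and increases from some $\omega_0\ge0$ to $\infty$. By (4.1), $h$ continues analytically across this interval with real values. Since $h=\omega\int w\,d\nu/(\omega-w)$, the Cauchy transform of $w\,d\nu$ has continuous real boundary values on $(\omega_0,\infty)$. By Stieltjes inversion, $\nu$ is supported in $[0,\omega_0]$. As $\omega(L)>\omega_0$, we may let $\zeta\to L$ to obtain

$$LI-A-\tau\Sigma=-G(L)^{-1}\succ0,\qquad\tau=\int\frac{w\,d\nu}{1-w\beta},\qquad\beta=-e(L)>0,$$

with $w\beta<1$ on the support of $\nu$.

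These $\alpha,\beta$ are the traces (2.1) for $(\lambda',t,\tau)$ and $K'$. If $x=w/(1-w\beta)$, then $w/(1+w\alpha)=x/(1+(\alpha+\beta)x)$, which is concave in $x$. Jensen's inequality for $\nu/\sigma$ gives $\sigma/t\ge\sigma/\tau+\alpha+\beta$. Hence $t<\tau$ and $s^*(A,\Sigma,K')\le\sigma$, a contradiction. ∎

We next construct groups of columns such that each full group is a good augmentation, while taking a little from each group fails. Two standard facts are used. The first is the Powers–Størmer inequality $\|S^{1/2}-T^{1/2}\|_F^2\le\|S-T\|_1$ for $S,T\succeq0$ [15]. The second concerns a function of independent Haar matrices from special orthogonal groups of size at least $D$. If it is $L$-Lipschitz in the joint Frobenius norm, then it falls $u$ below its mean with probability at most $\exp(-(D-2)u^2/(24L^2))$ [14, Theorem 5.17].

LEMMA 4.2. *There is $\theta>0$ with the following property. For every $N$ and all sufficiently large multiples $D$ of $J$, there are $nD\times kD$ matrices $F_1,\dots,F_N$ such that*

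1. *$I\preceq A_D+F_aF_a^T\preceq\kappa I$ for each $a$;*
2. *$f_\lambda(A_D+\sum_aF_aW_aF_a^T)\ge\delta D/2$ for all $\lambda\in\Lambda$, whenever the diagonal matrices $W_a$ have entries in $[0,\bar w]$, traces at most $\theta D$, and at most $\sigma D$ nonzero entries altogether.*

*Proof.* Write $X_c=V_cV_c^T$, where $V_c$ has $k$ columns. Let $V=\sum_{l=1}^DV_{c(l)}\otimes e_le_l^T$, where $c(l)$ takes each value $D/J$ times. Put

$$F_a=(I_n\otimes U_a)VO_a,$$

with independent Haar matrices $U_a\in SO(D)$ and $O_a\in SO(kD)$. Statement 1 always holds. Below, $C$ denotes constants independent of $N$, $D$, and a parameter $\eta\in(0,1/n)$.

*Comparison with Gaussian columns.* Fix $\lambda$ and weights in $[0,\bar w]$, with at most $\sigma D$ nonzero entries altogether and at most $\eta D$ in each group. Suppose that $h$ columns of group $a$ are selected, and let $O$ consist of the corresponding columns of $O_a$. Let $V^{(1)},\dots,V^{(n)}$ be the block rows of $V$, and put $Z=[V^{(1)}O,\dots,V^{(n)}O]$. The selected columns, rearranged as a $D\times nh$ matrix, are $U_aZ$. Rearranging $h$ independent $N(0,\Sigma_D/(kD))$ vectors in the same way gives a matrix $\Gamma$.

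Both $Z^TZ$ and $\Gamma^T\Gamma$ have mean $(\Sigma/k)\otimes I_h$ and entries of variance at most $C/D$. For $\Gamma$ this follows from the independence of its rows. For $Z$, the $(i,j)$ block is $O^TSO$, where $S=V^{(i)T}V^{(j)}$ has trace $D\Sigma_{ij}$ and norm at most $\kappa$. Each entry of this block has variance at most $2\|S\|_F^2/(kD)^2$.

By rotation invariance, $U_aZ$ and $\Gamma$ can be realized as $Y(Z^TZ)^{1/2}$ and $Y(\Gamma^T\Gamma)^{1/2}$, with the same independent, uniformly distributed isometry $Y$. In this coupling,

$$\mathbb E\|U_aZ-\Gamma\|_F^2\le\sqrt{nh}\ \mathbb E\|Z^TZ-\Gamma^T\Gamma\|_F\le Ch\sqrt\eta.$$

Couple the groups independently. Let $F$ collect all selected columns, let $\tilde F$ collect their Gaussian counterparts, and let $W$ hold their weights. Then $\mathbb E\|F-\tilde F\|_F^2\le C\sqrt\eta\,D$, and

$$\|FWF^T-\tilde FW\tilde F^T\|_1\le\bar w(\|F\|_F+\|\tilde F\|_F)\|F-\tilde F\|_F.\tag{4.2}$$

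The right side has mean at most $C\eta^{1/4}D$. Fix $\eta$ so that this is at most $\delta D/8$. Lemma 4.1 then gives $\mathbb Ef_\lambda(A_D+FWF^T)\ge7\delta D/8$.

*Uniformity in the weights.* Inequality (4.2), applied to two realizations of $F$, shows that $f_\lambda(A_D+FWF^T)$ is $C\sqrt D$-Lipschitz in $(U_a,O_a)_a$. It is therefore at least $3\delta D/4$, except with probability $\exp(-\Omega(D^2))$.

Restrict the weights to multiples of $\varepsilon_0=\delta/(8\sigma\kappa)$, and $\lambda$ to a grid of mesh $\delta/(8Kn)$. For fixed $N$ there are $\exp(O(D))$ choices, so for large $D$ one realization serves them all. Put $\theta=\eta\varepsilon_0$. Given weights as in statement 2, round them down to multiples of $\varepsilon_0$. This leaves at most $\eta D$ nonzero entries in each group and changes $f_\lambda$ by at most $\delta D/8$. Rounding $\lambda$ costs at most another $\delta D/8$. ∎

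**4.2. The reduction.** A label cover instance is a bipartite graph with a map $\pi_{uv}:\{1,\dots,N\}\to\{1,\dots,N\}$ on each edge. A labeling of the vertices satisfies the edge $uv$ if $\pi_{uv}$ sends the label of the left vertex $u$ to that of $v$. For every $\gamma>0$ there is a constant $N$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges. The graph may be taken to have bounded degrees, with all left degrees equal [1, 6, 16]. The conflicts used below are cliques in a conflict graph of the kind introduced in [7].

THEOREM 4.3. *Fix a template, $\varepsilon>0$, $1<K<K'$, and $d>0$ with $dk<s^*(A,\Sigma,K')$. Among inputs $(\hat A,\hat B,\hat k)$ of the form (1.1), it is NP-hard to distinguish*

$$\kappa_{\hat k}(\hat A,\hat B)\le\kappa+\varepsilon\qquad\text{from}\qquad\kappa_{\lceil d\hat k\rceil}(\hat A,\hat B)\ge K.$$

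*The hard inputs have diagonal $\hat A$, boundedly many nonzero entries in each row and column of $\hat B$, and $\hat k/\operatorname{nullity}(\hat A)=k/\operatorname{nullity}(A)$.*

*Proof.* The constants are chosen in the following order. Take $dk<\sigma'<\sigma<s^*(A,\Sigma,K')$ and a small rational $\xi>0$ depending on $\kappa$ and $\varepsilon$. Put $\bar w=K\kappa/\xi^2$, and take $\theta$ from Lemma 4.2. Choose an integer $q>kK\kappa/(\xi^2\theta)$, and then $\gamma$ with $q\gamma<1-\sigma'/\sigma$. This determines $N$ and the degree bound.

*Construction.* Let $\mathcal U$ be the set of left vertices. A *conflict* at a right vertex $v$ is a set of $q$ pairs $(u,a)$, with $u$ adjacent to $v$, whose values $\pi_{uv}(a)$ are distinct. Each pair lies in at most a constant number $N_1$ of conflicts.

Take $D$ to be a large multiple of $2^{N_1}J$ with $kD$ a square. Approximate the matrices $F_a$ of Lemma 4.2 by rational ones, so that the spectra in statement 1 stay in $[1-\xi,\kappa+\xi]$ and the quantity in statement 2 stays positive. These matrices do not depend on the label cover instance.

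The matrix $\hat B$ has a group of $kD$ columns for each pair $(u,a)$, and three kinds of rows.

1. Each $u\in\mathcal U$ has $nD$ rows, in which the group $(u,a)$ equals $F_a$.
2. Each column has a private row, with entry $\xi$.
3. Each conflict has one row, with entries $\pm\xi/\sqrt{kD}$ on the groups belonging to it. Within a group, different conflicts use orthogonal sign vectors. These exist because $2^{N_1}$ divides $kD$.

All other entries vanish. Let $\hat A$ be block diagonal, equal to $A_D$ on the rows of each $u$ and to the identity elsewhere. Put $\hat k=|\mathcal U|kD$. The private rows give $\hat B$ full column rank, and $A_D+F_aF_a^T\succ0$ gives $\ker\hat A\cap\ker\hat B^T=\{0\}$. So the saddle point matrix is nonsingular, and the other stated properties are immediate.

*Satisfiable instances.* Give weight 1 to the groups of a satisfying labeling. Each conflict contains at most one of them. The rows of kinds 2 and 3 therefore contribute a matrix of norm at most $\sqrt2\,\xi$ to the selected columns. Thus $M(W)$ differs by $O(\xi\sqrt\kappa)$ from a block diagonal matrix with blocks $A_D+F_aF_a^T$ and $I$. For small $\xi$, its condition number is at most $\kappa+\varepsilon$.

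*Instances of value at most $\gamma$.* Suppose that $W$ has at most $\lceil d\hat k\rceil\le\sigma'D|\mathcal U|$ nonzero entries and $\operatorname{cond}M(W)\le K$. Since $1\le\|\hat A\|\le\kappa$, the smallest eigenvalue $\lambda$ of $M(W)$ lies in $\Lambda$. Every diagonal entry of $M(W)$ is then at most $K\kappa$. By the private rows, all weights are at most $\bar w$.

Call $(u,a)$ *heavy* if its weights sum to more than $\theta D$. No conflict consists entirely of heavy pairs, since its diagonal entry would exceed $q\xi^2\theta/k>K\kappa$. Let each left vertex that has a heavy label pick one. At each right vertex these picks project to fewer than $q$ labels, and we assign the most frequent one. This satisfies at least a fraction $1/q$ of the edges at vertices with a heavy label. Those vertices therefore make up at most a fraction $q\gamma$ of $\mathcal U$.

At most a fraction $\sigma'/\sigma$ of $\mathcal U$ has more than $\sigma D$ nonzero weights. So some $u$ has no heavy label and at most $\sigma D$ nonzero weights. By Lemma 4.2, the principal block of $M(W)$ at $u$ has an eigenvalue outside $[\lambda,K\lambda]$. This contradicts interlacing. ∎

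## 5. Extremal examples.

Our templates are direct sums of the pieces below. The admissible matrices of different pieces are combined in all possible ways. Thus the values of $k$ add, and $\Sigma$ is the direct sum of the averages.

| Piece | $A$ | $k$ | Admissible matrices | Average |
|---|---|---|---|---|
| $\mathsf E$ | $\operatorname{diag}(1,\kappa)$ | 0 | $0$ | $0$ |
| $\mathsf N_x$, $x\in\{1,\kappa\}$ | $(0)$ | 1 | $(x)$ | $(x)$ |
| $\mathsf S$ | $I_p$ | 1 | $(\kappa-1)e_ie_i^T$ | $\frac{\kappa-1}pI_p$ |
| $\mathsf T$, for $\kappa>2$ | $\operatorname{diag}(0,2I_p)$ | 1 | $vv^T$, $v=\big(\sqrt{\kappa/2},\ \pm\sqrt{\kappa/2-1}\,e_i\big)$ | $\operatorname{diag}\big(\frac\kappa2,\frac{\kappa-2}{2p}I_p\big)$ |

In $\mathsf T$, the $2\times2$ block of $A+vv^T$ affected by $v$ has trace $\kappa+1$ and determinant $\kappa$, so its eigenvalues are 1 and $\kappa$. The pieces $\mathsf N_1$, $\mathsf T$, and $\mathsf S$ correspond to the three cases of Lemma 3.4.

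Every template contains $\mathsf E$ and at least one $\mathsf N_1$. With $\rho=K/\kappa$, every feasible triple then satisfies $1/\rho<\lambda<1$ and $\lambda<t<\tau<K$. The contributions of $\mathsf N_1$, $\mathsf S$, and $\mathsf T$ to $\alpha$ are at least

$$\frac1{t-\lambda},\qquad\frac{\kappa-1}{1-\lambda+K\kappa/p},\qquad\frac1t+\frac{\kappa-2}{4+K\kappa/p},$$

respectively. We take $p$ large. The terms $K\kappa/p$ then change the bounds below by arbitrarily small amounts, and we omit them. Write $u=t/\lambda>1$. We use $s^*\ge\inf t\alpha$ and the Cauchy–Schwarz inequality

$$\frac{x^2u}{u-1}+y^2u\ge(x+y)^2.\tag{5.1}$$

*Example 5.1.* Take copies of $\mathsf N_1$ and $\mathsf S$ in rational proportions $x^2$ and $y^2$, where $x,y>0$ and $x^2+y^2=1$. With $g=(\kappa-1)/\rho$,

$$\frac{t\alpha}k\ge\frac{x^2u}{u-1}+y^2gu\ge(x+y\sqrt g)^2.$$

The supremum over the proportions is $1+g$. For $d>1$, we can therefore arrange $s^*>dk$ whenever $K<\kappa(\kappa-1)/(d-1)$.

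*Example 5.2.* Use $\mathsf T$ in place of $\mathsf S$, so that $k=\operatorname{nullity}(A)$. With $g=(\kappa-2)/(4\rho)$, (5.1) gives

$$\frac{t\alpha}k\ge(x+y\sqrt g)^2+y^2.$$

The supremum is the largest eigenvalue of $\left(\begin{smallmatrix}1&\sqrt g\\\sqrt g&1+g\end{smallmatrix}\right)$, whose characteristic polynomial at $d$ is $(d-1)^2-gd$. For $d>1$, we can therefore arrange $s^*>dk$ whenever $K<c_0(d)\kappa(\kappa-2)$.

*Example 5.3.* Let $\rho>1$. Take one $\mathsf N_1$, one $\mathsf N_\kappa$, and $l$ copies of $\mathsf S$, so that $k=l+2$. With $u'=\tau/\lambda$, the piece $\mathsf N_\kappa$ forces $u'<\rho$ and contributes $1/(\rho-u')$ to $\lambda\beta$. Any value $\sigma$ of the quotient in (2.2) thus satisfies

$$\frac1{u-1}+\frac1{\rho-u'}+l\,\frac{\kappa-1}{\rho-1}\le\sigma\Big(\frac1u-\frac1{u'}\Big).$$

Since $1/u-1/u'<1-1/\rho$, large $l$ makes $s^*/k$ exceed any number below $(\kappa-1)\rho/(\rho-1)^2$.

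Now take $l=1$. The displayed inequality implies $\sigma>1$, and Cauchy–Schwarz gives

$$\frac\sigma u-\frac1{u-1}\le(\sqrt\sigma-1)^2,\qquad\frac\sigma{u'}+\frac1{\rho-u'}\ge\frac{(\sqrt\sigma+1)^2}\rho.$$

Hence $\sigma$ satisfies the nonstrict form of (3.1), so $\sigma\ge d_+$. As $k=3$, we can arrange $s^*>dk$ whenever $d<d_+/3$.

THEOREM 5.4. *Assume that P ≠ NP.*

1. *If $\kappa>2$, $d>1$, and $1\le K<c(d)\kappa(\kappa-2)$, then $(\kappa,d,K)$ is not attainable. For inputs with $k=\operatorname{nullity}(A)$, the same holds with $c_0(d)$.*
2. *If $\kappa,\rho>1$ and $0<d<\max\{d_+/3,\ (\kappa-1)\rho/(\rho-1)^2\}$, then $(\kappa,d,\rho\kappa)$ is not attainable.*

*Both statements hold even when $A$ is diagonal and the number of nonzero entries in each row and column of $B$ is bounded in terms of the triple.*

*Proof.* In statement 2 write $K=\rho\kappa$. The inequalities are strict, so they persist for a rational $\kappa_0$ slightly below $\kappa$ and for $K'$ slightly above $K$. One of the examples gives a template for $\kappa_0$ with $s^*(A,\Sigma,K')>dk$. Apply Theorem 4.3 with $\varepsilon=\kappa-\kappa_0$ and a target strictly between $K$ and $K'$. An algorithm attaining $(\kappa,d,K)$, followed by a check of its output, would distinguish the two cases. ∎

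## 6. Conclusions.

Assuming P ≠ NP, Theorems 3.5 and 5.4 determine the best polynomial time guarantee for sparse diagonal augmentation, to leading order in $\kappa$, for every fixed $d>1$. The hard instances have diagonal $A$, so knowing the null space does not remove the difficulty.

The exact threshold at finite $\kappa$ remains open; Theorems 3.2 and 5.4 locate the number of columns within a factor of 3. The lower bounds concern worst-case matrices and fixed parameters, and particular classes of constraints may allow better guarantees. The algorithms require solving a semidefinite program, and we make no claim about their practical speed.
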